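# A de Finetti Theorem for Polynomials and the Testability of Higher-Order Fourier Concision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that having a concise representation by low-degree polynomials is testable, even tolerantly, with polynomially many queries. For every fixed $d$, consider the Boolean functions that are real linear combinations of $s$ polynomial phases of degree $d$. The distance to this class can be estimated to within $\epsilon$ with $\mathrm{poly}(s,\log(1/\epsilon))/\epsilon^2$ nonadaptive queries. An analogous bound holds for every class of functions $g(P_1,\dots,P_k)$ in which $g$ comes from a list of size $2^{\mathrm{poly}(k)}$ and the polynomials satisfy a first-order condition with boundedly many quantifier alternations.

These results follow from a de Finetti theorem for Reed–Muller codes. Assign a $k$-tuple of degree-$d$ polynomials to every $M$-dimensional subspace of $\mathbb F_2^n$, with no consistency requirement. If $M\ge\mathrm{poly}(k,j,\log(1/\epsilon))$, then on a random $j$-dimensional subspace the assignment is $\epsilon$-close to a distribution over global polynomials. The proof is elementary and uses no inverse theorem for the Gowers norms.

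**Key words.** Property testing, higher-order Fourier analysis, Reed–Muller codes, de Finetti theorems

**AMS subject classifications.** 68Q25, 60G09, 11T06, 94B05

## 1. Introduction

Gopalan, O'Donnell, Servedio, Shpilka and Wimmer [GOS+11] looked for general conditions that make a property of Boolean functions testable, and proposed concision of the Fourier expansion as one. They tested $s$-sparsity with $\mathrm{poly}(s/\epsilon)$ queries, and every induced subclass of the functions of $k$ parities with $\mathrm{poly}(2^k/\epsilon)$ queries.

Higher-order Fourier analysis has since supplied a qualitative theory in which polynomials take the place of parities. Bhattacharyya, Fischer, Hatami, Hatami and Lovett [BFH+13] showed that being a prescribed function of boundedly many low-degree polynomials is testable. Hatami and Lovett [HL13] showed that the distance to a testable affine-invariant property can be estimated. General testability criteria were given by Yoshida [Yos14, Yos16] and by Tidor and Zhao [TZ22]. These theorems use iterated regularity lemmas. Their query bounds are independent of the number of variables, but are very far from polynomial in the size of the representation.

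In this paper we obtain polynomial bounds in every fixed degree. They apply to distance estimation, and to classes whose definitions contain alternating quantifiers over polynomials. The underlying principle is that a choice of polynomials made separately on each subspace of moderate dimension can be imitated by one choice on the whole space.

### 1.1. Higher-order dimensionality, sparsity, and definability

Fix $d\ge1$ and let $V=\mathbb F_2^n$. A *tuple* is a map $P=(P_1,\dots,P_k):V\to\mathbb F_2^k$ whose coordinates obey prescribed degree bounds $\deg P_i\le d_i\le d$.

**Definition 1.1.** A function $f:V\to\{-1,1\}$ is *$k$-dimensional of order $d$* if $f=g(P_1,\dots,P_k)$ for some function $g$ and polynomials $P_i$ of degree at most $d$. It is *$s$-sparse of order $d$* if $f=\sum_{i=1}^s c_i(-1)^{P_i}$ for such polynomials and real numbers $c_i$.

For $d=1$ these are the notions of [GOS+11]. For $d\ge2$ the phases are not orthogonal and the expansion is not unique, so there is no spectrum to hash or to round.

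To describe subclasses, define the *pattern set* of a tuple $F$ by
$$\mathrm{Pat}_k(F)=\{F\circ w \;:\; w:\mathbb F_2^k\to V\text{ linear}\}.$$
It determines the image of $F$, and hence all pointwise identities among the coordinates of $F$.

**Definition 1.2.** A *condition of size $k$ with $b$ blocks* on a tuple $P$ is a statement
$$\mathsf Q_1R_1\ \cdots\ \mathsf Q_bR_b:\quad \mathrm{Pat}_k(P,R_1,\dots,R_b)\in\mathcal I .$$
Each $\mathsf Q_i$ is $\exists$ or $\forall$. Each $R_i$ ranges over tuples on the domain of $P$ with prescribed degree bounds. The tuples $P,R_1,\dots,R_b$ have at most $k$ coordinates in total. The collection $\mathcal I$ is arbitrary, but does not depend on $n$.

**Definition 1.3.** A *definable class* is given by a list of pairs $(g,\psi)$, where $g$ is a Boolean function and $\psi$ is a condition of size $k$ with $b$ blocks on a tuple $P$ with fixed degree bounds. Its members on $\mathbb F_2^n$ are
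$$\mathcal C_n=\{g\circ P:\ (g,\psi)\text{ is on the list and }P\text{ satisfies }\psi\}.$$
We write $N\le2^{2^k}$ for the number of distinct functions $g$ on the list.

Dimensionality is definable with trivial conditions. Sparsity is definable with $k=s$ and $b=0$. For each real vector $c$, take $g(y)=\mathrm{sgn}(\sum c_i(-1)^{y_i})$, with the condition that this sum equals $\pm1$ on the image of $P$. These $g$ are linear threshold functions, so $\log N=O(s^2)$.

Quantifiers express much more. One can require that no nonzero combination of the $P_i$ is a function of $r$ polynomials of lower degree. One can also require that a polynomial has rank exactly $r$, or that it has a decomposition into $r$ products and that the factors of all such decompositions span the same space. Such classes need not be closed under restriction to subspaces.

### 1.2. Our results and techniques

The exponent in $\mathrm{poly}(\cdot)$ depends only on $d$ and, where conditions occur, on $b$. It grows rapidly with these parameters, and we have not optimized it. We bound the number of queries; the testers process the answers by exhaustive search.

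#### 1.2.1. Testing sparsity and dimensionality

**Theorem 1.4. [Higher-order sparsity and dimensionality – informal]** *The distance to $s$-sparsity of order $d$ can be estimated to within $\epsilon$ with $\mathrm{poly}(s,\log(1/\epsilon))/\epsilon^2$ nonadaptive queries. For $k$-dimensionality of order $d$, $O(2^k+\mathrm{poly}(k,\log(1/\epsilon)))/\epsilon^2$ queries suffice.*

The lower bounds $\Omega(\sqrt s)$ and $\Omega(2^{k/2})$ of [GOS+11] persist in every degree, so both bounds are optimal up to a polynomial. The dependence on $\epsilon$ is optimal up to logarithmic factors. Sharper bounds are known for $d=1$; see, for example, [Che26]. For general $d$, the earlier bounds we know of come from the qualitative theory above.

#### 1.2.2. Testing subclasses

**Theorem 1.5. [Definable classes – informal]** *The distance to any definable class can be estimated to within $\epsilon$ with*
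$$O\big(\log N+\mathrm{poly}(k,\log(1/\epsilon))\big)/\epsilon^2$$
*nonadaptive queries.*

Some hypothesis on the subclass is needed, because there are linear-invariant classes of single quadratic polynomials that require arbitrarily many queries (Proposition 7.1). For an arbitrary linear-invariant subclass we prove a relative statement. If it has a $t$-query adaptive tester, then it has a nonadaptive distance estimator with the bound above, where $k$ is replaced by $k+t$ (Theorem 6.4). For these classes, this makes the theorem of [HL13] polynomial. That theorem is itself an analogue of a result of Fischer and Newman [FN07] for graphs.

The structural fact behind Theorem 1.5 is the following.

**Theorem 1.6. [Preservation of first-order conditions – informal]** *With probability $1-\epsilon$, the restriction of a tuple $P$ to a random subspace of dimension $\mathrm{poly}(k,\log(1/\epsilon))$ satisfies exactly the same conditions of size $k$ with $b$ blocks as $P$.*

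The polynomial relation between bias and rank [Jan20, Mil19] implies that such restrictions preserve the partition rank of a tensor up to a polynomial loss. Theorem 1.6 is exact, and covers all conditions simultaneously. A related theory in characteristic zero, without bounds of this kind, is developed in [BDES23].

#### 1.2.3. The de Finetti theorem

**Theorem 1.7. [Main theorem – informal]** *Assign a $k$-tuple $q_U$ to every $M$-dimensional subspace $U\le V$, where $M\ge\mathrm{poly}(k,j,\log(1/\epsilon))$. Choose $U$ at random, and then a random $j$-dimensional $W\le U$. There is a random tuple $Q$ on $V$, independent of $W$, such that $(W,q_U|_W)$ and $(W,Q|_W)$ are $\epsilon$-close in total variation.*

The comparison includes the subspace $W$ itself. Thus any relation between the $q_U$ and a function on $V$ that is visible on $W$ is inherited by $Q$.

The proof is by induction on $d$. We reveal the derivatives of $q_U$ in a moderate number of random directions. They have smaller degree, so by induction they can be made global. An entropy argument shows that, given these derivatives, the top coefficients of $q_U|_W$ are almost independent. This holds in every basis, so their conditional distributions are approximately multilinear under convolution. We show that such distributions are nearly uniform on cosets of a single subgroup, and that the cosets are given by an exact multilinear form. This produces a global top-degree part, which we subtract before using the induction again. A final amplification replaces the dependence on $1/\epsilon$ by a dependence on $\log(1/\epsilon)$.

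Finite de Finetti theorems go back to Diaconis and Freedman [DF80]. Our conditioning step combines the viewpoint of exchangeable arrays [Ald81] with the entropy argument of correlation rounding [RT12, BH13]. Candela, González-Sánchez and Szegedy [CGS24] describe infinite affine-exchangeable measures by means of nilspaces. In its use, Theorem 1.7 is closest to the sampling theorem for dense constraint satisfaction problems [AFKK03] and to nondeterministic graph testing [LV13]. Strong quantitative inverse theorems are known for $U^3$ [GGMT25], for $U^4$ [GP26], and in high characteristic [Mil26]. We use none of them.

**Organization of the paper.** Section 2 gives preliminaries. Sections 3 to 5 contain the structural results: a rounding theorem, the de Finetti theorem, and its consequences for random restrictions. Section 6 gives the testers, Section 7 the lower bounds, and Section 8 two further applications.

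## 2. Preliminaries

Logarithms and entropies are in base 2, and $0<\epsilon\le1/2$. Constants in $O(\cdot)$ may depend on $d$. A hypothesis "$M\ge\mathrm{poly}(x,y,\dots)$" means $M\ge(2+x+y+\cdots)^C$ for a suitable constant $C$.

We write $\mathrm{Pol}(V)$ for the set of tuples on $V$ with the degree bounds under discussion. Tuples that are compared always have the same bounds. For $k$-tuples, $|\mathrm{Pol}(\mathbb F_2^j)|\le2^{k(j+1)^d}$.

Let $\mathrm{Hom}(j,V)$ be the set of linear maps $w:\mathbb F_2^j\to V$. We identify $w$ with $(w_1,\dots,w_j)\in V^j$, where $w_i=w(e_i)$. A uniform $w$ fails to be injective with probability at most $2^{j-\dim V}$. Composition with a linear map is written by juxtaposition, as in $Pw$.

Total variation distance is denoted by $\Delta$, and $X\approx_\epsilon Y$ means that the laws of $X$ and $Y$ are within $\epsilon$. We use Pinsker's inequality in the form $\Delta\le\sqrt{\mathrm{KL}}$.

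We write $\mathrm{dist}$ for normalized Hamming distance, and set the distance to an empty class to 1. An $\epsilon$-tester accepts members of a class, and rejects functions at distance at least $\epsilon$, each with probability at least $2/3$.

**Fact 2.1.** *A nonzero Boolean polynomial of degree at most $D$ is nonzero on at least a $2^{-D}$ fraction of its inputs.*

### 2.1. Top forms

The *top form* of a tuple $Q$ is
$$\partial Q(h_1,\dots,h_d)=\sum_{S\subseteq[d]}Q\Big(\sum_{i\in S}h_i\Big).$$
A $d$-linear map is *alternating* if it vanishes whenever two arguments coincide. For such a map $T$ we write $Tw$ for its pullback by $w$. The following facts are standard.

**Fact 2.2.** *The map $\partial Q$ is $d$-linear and alternating, and $\partial(Qw)=(\partial Q)w$. For $|S|=d$, its value at $(e_i)_{i\in S}$ is the coefficient of $\prod_{i\in S}x_i$ in $Q$. An alternating form is specified freely by its values on the $d$-subsets of a basis. Hence every alternating form is a top form, and $\partial Q=0$ exactly when $\deg Q<d$. Finally, $T(h\gamma)=T(h)$ for alternating $T$, $h\in\mathrm{Hom}(d,V)$ and $\gamma\in\mathrm{GL}_d(\mathbb F_2)$.*

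### 2.2. Sampling by subspaces

**Lemma 2.3.** *Let $\phi:\mathrm{Hom}(j,V)\to[0,1]$. For uniform $u\in\mathrm{Hom}(m,V)$ and $\iota\in\mathrm{Hom}(j,\mathbb F_2^m)$,*
$$\mathbf E_u\big(\mathbf E_\iota\,\phi(u\iota)-\mathbf E\phi\big)^2\le2^{2j-m}.$$

*Proof.* Expand the square using independent $\iota,\iota'$. Except with probability $2^{2j-m}$, their $2j$ columns are linearly independent. In that case $u\iota$ and $u\iota'$ are independent and uniform, and the contribution is zero. Otherwise the contribution is at most 1. □

For $f:V\to\{-1,1\}$, a tuple $P$, and uniform $w\in\mathrm{Hom}(j,V)$, define the *statistics*
$$\sigma_j(P)=\text{law of }Pw,\qquad \sigma_j(f,P)=\text{law of }(f(w_1),Pw).$$

**Corollary 2.4.** *Let $m\ge\mathrm{poly}(k,j,\log(1/\epsilon))$. For every $V$, $f$ and $k$-tuple $P$, with probability at least $1-\epsilon$ over $u\in\mathrm{Hom}(m,V)$,*
$$\Delta\big(\sigma_j(fu,Pu),\sigma_j(f,P)\big)\le\epsilon .$$
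*In particular, the same holds for $\sigma_j(Pu)$ and $\sigma_j(P)$.*

*Proof.* Apply Lemma 2.3 to the indicator of each outcome. The expected distance is at most $2^{1+k(j+1)^d}\,2^{j-m/2}\le\epsilon^2$. Now use Markov's inequality. □

### 2.3. Local polynomials

**Definition 2.5.** An *$M$-dimensional local polynomial* on $V$ is a random pair $(u,q)$ such that $u$ is uniform in $\mathrm{Hom}(M,V)$, $q\in\mathrm{Pol}(\mathbb F_2^M)$, and $(u\gamma,q\gamma)$ has the law of $(u,q)$ for every $\gamma\in\mathrm{GL}_M(\mathbb F_2)$.

We write $(u,q)|_j$ for its restriction to the span of $e_1,\dots,e_j$. It is *$(j,\epsilon)$-global* if there is a random $Q\in\mathrm{Pol}(V)$ such that
$$(u,q)|_j\approx_\epsilon(w,Qw),$$
where $w\in\mathrm{Hom}(j,V)$ is uniform and independent of $Q$.

By symmetry, $(u\iota,q\iota)$ has the law of $(u,q)|_j$ for every injective $\iota\in\mathrm{Hom}(j,\mathbb F_2^M)$. For an independent uniform $\iota$ we therefore have
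$$(u\iota,q\iota)\approx_{2^{j-M}}(u,q)|_j. \tag{2.1}$$

## 3. A structural theorem about multilinear families of distributions

Let $G=\mathbb F_2^k$. We write $*$ for convolution of measures on $G$, and $U_H$ for the uniform distribution on $H\subseteq G$. The bounds in this section do not depend on $k$.

We begin with two lemmas. The first is a stable form of the description of idempotent measures [KI40], proved by a standard Banach algebra argument.

**Lemma 3.1.** *If a distribution $\rho$ on $G$ satisfies $\Delta(\rho*\rho,\rho)\le\delta$, then $\Delta(\rho,U_H)\le100\delta$ for some subgroup $H$.*

*Proof.* Assume $\delta<1/100$. Work in the convolution algebra with the $\ell_1$ norm, whose identity $1$ is the point mass at zero. Put $z=\rho-\rho*\rho$. Then $\|z\|\le2\delta$ and $(2\rho-1)^2=1-4z$.

The binomial series defines $(1-4z)^{-1/2}$, which lies within $(1-8\delta)^{-1/2}-1\le8\delta$ of $1$. Hence
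$$e=\tfrac12\big(1+(2\rho-1)*(1-4z)^{-1/2}\big)$$
satisfies $e*e=e$ and $\|e-\rho\|\le12\delta$.

Each Fourier coefficient $\hat e(\alpha)=\sum_xe(x)(-1)^{\langle\alpha,x\rangle}$ is therefore 0 or 1, and is within $12\delta$ of $\hat\rho(\alpha)$. In particular $\hat e(0)=1$. If $\hat e(\alpha)=\hat e(\beta)=1$, then
$$\hat\rho(\alpha+\beta)\ge\hat\rho(\alpha)+\hat\rho(\beta)-1\ge1-24\delta,$$
so $\hat e(\alpha+\beta)=1$. Thus $\hat e$ is the indicator of a subgroup $H^\perp$, which means $e=U_H$. □

The second lemma applies the self-correction argument of [BLR93] in each variable.

**Lemma 3.2.** *Let $\tau$ map $V^d$ to a vector space over $\mathbb F_2$. Suppose that in each argument the identity $\tau(\dots,x+y,\dots)=\tau(\dots,x,\dots)+\tau(\dots,y,\dots)$ fails with probability at most $\delta$ on uniform inputs. Then $\tau$ agrees with a $d$-linear map on a $1-O(\delta)$ fraction of $V^d$.*

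*Proof.* We may assume $\delta'=d2^d\delta<1/3$. For $h,y\in V^d$ put
$$S(h,y)=\sum_{\omega\in\{0,1\}^d}\tau(y_1+\omega_1h_1,\dots,y_d+\omega_dh_d).$$
Fix $h$, and replace $y_i$ by an independent $y_i'$. For each setting of the other bits of $\omega$, displaying only the $i$th argument, we have
$$\tau(y_i+h_i)+\tau(y_i')=\tau(y_i+y_i'+h_i)=\tau(y_i)+\tau(y_i'+h_i)$$
except with probability $2\delta$. So $S$ changes with probability at most $2^d\delta$. Replacing all $d$ coordinates shows that two independent samples of $S(h,y)$ agree with probability at least $1-\delta'$. Hence some value $T(h)$ has probability at least $1-\delta'$.

We have identically
$$S((h_1+h_1',h_2,\dots),y)=S(h,y)+S((h_1',h_2,\dots),(y_1+h_1,y_2,\dots)).$$
Since $3\delta'<1$, the map $T$ is additive in its first argument, and likewise in the others.

Finally, take $h$ uniform and collapse the sum $S(h,y)$ one coordinate at a time. This uses fewer than $2^d$ uniform instances of additivity and ends with $\tau(h)$. So $\Pr[T(h)\ne\tau(h)]\le\delta'+2^d\delta$. □

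**Theorem 3.3. [Rounding Theorem.]** *Assign a distribution $\mu(h)$ on $G$ to each $h\in V^d$, with $\mu(h\gamma)=\mu(h)$ for all $\gamma\in\mathrm{GL}_d(\mathbb F_2)$. Let*
$$\delta=\mathop{\mathbf E}_{x,y\in V,\ z\in V^{d-1}}\Delta\big(\mu(x+y,z),\ \mu(x,z)*\mu(y,z)\big).$$
*Then there are a subgroup $H\le G$ and an alternating $d$-linear map $T:V^d\to G$ such that*
$$\mathbf E_h\,\Delta\big(\mu(h),U_{T(h)+H}\big)=O(\delta).$$

*Proof.* We may assume that $\delta$ is small in terms of $d$. By invariance, the hypothesis holds in every argument. In this proof, $\sim$ means that the expected distance is $O(\delta)$.

Put $\rho(h)=\mu(h)*\mu(h)$. Applying the hypothesis to $(x+y,y)$ and then to $(x,y)$ gives
$$\mu(x,z)\sim\mu(x+y,z)*\mu(y,z)\sim\mu(x,z)*\rho(y,z). \tag{3.1}$$
Convolving with $\mu(x,z)$ gives $\rho(x,z)\sim\rho(x,z)*\rho(y,z)$. The right side is symmetric in $x$ and $y$, so $\rho(x,z)\sim\rho(y,z)$.

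Changing one argument at a time and using convexity, we get $\rho(h)\sim\rho$, where $\rho=\mathbf E_h\rho(h)$. It follows that $\rho\sim\rho*\rho$. Lemma 3.1 and (3.1) now give a subgroup $H$ with
$$\rho(h)\sim U_H,\qquad \mu(h)\sim\mu(h)*U_H .$$

Let $\tau(h)\in G/H$ be the heaviest coset under $\mu(h)$, with ties broken in a fixed order. The mass of $H$ under $\rho(h)$ is the sum of the squared masses of the cosets under $\mu(h)$. It is therefore at most the mass of $\tau(h)$. So the latter is $1-O(\delta)$ on average, and
$$\mu(h)\sim U_{\tau(h)}.$$
Uniform distributions on distinct cosets are at distance 1. Hence $\tau$ satisfies the hypothesis of Lemma 3.2 with error $O(\delta)$. Let $\bar T:V^d\to G/H$ be the resulting $d$-linear map.

For $i\ne l$, replacing $h_i$ by $h_i+h_l$ does not change $\tau(h)$. So the value of $\bar T$ at $h$ with $h_i$ replaced by $h_l$ is zero with probability $1-O(\delta)$. This value is a polynomial of degree at most $d$ in $h$, and so it vanishes identically by Fact 2.1. Thus $\bar T$ is alternating. Compose it with a linear section $G/H\to G$ to obtain $T$. □

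## 4. The de Finetti theorem

**Theorem 4.1.** *If $n\ge M\ge\mathrm{poly}(k,j,\log(1/\epsilon))$, then every $M$-dimensional local polynomial on $\mathbb F_2^n$ with $k$ coordinates is $(j,\epsilon)$-global.*

We first prove this with a weaker dependence on $\epsilon$.

**Proposition 4.2.** *The conclusion of Theorem 4.1 holds if $n\ge M\ge\mathrm{poly}(k,j,1/\epsilon)$.*

The proof is by induction on $d$, starting at $d=0$. In that case $q$ is a constant, with entropy at most $k$. Split $(u_1,\dots,u_M)$ into $\lfloor M/j\rfloor$ groups of size $j$, discarding any remainder. The groups are independent, so their mutual informations with $q$ sum to at most $k$. By symmetry these informations are equal. By Pinsker's inequality, $(u,q)|_j$ is within $\sqrt{k/\lfloor M/j\rfloor}$ of the product of its marginals. We take $Q$ to be a constant with the law of $q$.

### 4.1. Making the top form global

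**Lemma 4.3.** *Let $d\ge1$, and assume Proposition 4.2 for degree $d-1$. Let $r\ge d+1$ and $n\ge M\ge\mathrm{poly}(k,r,1/\epsilon)$. For every $M$-dimensional local polynomial $(u,q)$ there is a random alternating form $T:V^d\to\mathbb F_2^k$, zero in the coordinates with $d_i<d$, such that*
$$(u,\partial q)|_r\approx_\epsilon(w,Tw)$$
*for an independent uniform $w\in\mathrm{Hom}(r,V)$.*

*Proof.* We may discard the coordinates with $d_i<d$. Put $\eta=c\epsilon/r^d$, where $c=c(d)>0$ is small. For $R\subseteq[M]$, let $c_R\in\mathbb F_2^k$ be the coefficient in $q$ of the monomial indexed by $R$.

*Step 1: conditional independence.* For disjoint $A,B\subseteq[M]$, let $\Lambda(A,B)$ consist of

- the vectors $u_i$ for $i\in A\cup B$, and
- the coefficients $c_R$ for all $R\subseteq A\cup B$ that meet $A$.

For $|S|=d$, symmetry shows that the conditional entropy $\mathrm{Ent}(c_S\mid\Lambda(A,S))$ depends only on $t=|A|$. Call it $\theta(t)$. It is nonincreasing and lies in $[0,k]$. So some $t\in\{r,2r,\dots,\lceil kr^d/\eta^2\rceil r\}$ satisfies
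$$\theta(t)-\theta(t+r)\le\eta^2/r^d .$$
Let $A$ be the last $t$ coordinates, and put $\Lambda=\Lambda(A,[r])$.

Let $S$ range over the $d$-subsets of $[r]$. Every other such subset $S'$ meets $[r]\setminus S$. Therefore $\Lambda(A\cup([r]\setminus S),S)$ determines both $\Lambda$ and every $c_{S'}$ with $S'\ne S$. The chain rule gives
$$\mathrm{Ent}\big((c_S)_S\mid\Lambda\big)\ge\tbinom rd\,\theta(t+r).$$

Let $\mu_S(\Lambda)$ be the conditional law of $c_S$ given $\Lambda(A,S)$. The expected relative entropy of $\mathrm{Law}((c_S)_S\mid\Lambda)$ with respect to $\bigotimes_S\mu_S(\Lambda)$ equals
$$\tbinom rd\,\theta(t)-\mathrm{Ent}\big((c_S)_S\mid\Lambda\big)\le\eta^2 .$$
By Pinsker's and Jensen's inequalities,
$$\mathbf E\,\Delta\Big(\mathrm{Law}\big((c_S)_S\mid\Lambda\big),\ \bigotimes_S\mu_S(\Lambda)\Big)\le\eta. \tag{4.1}$$

*Step 2: a convolution identity.* Write a point of $\mathbb F_2^M$ as $(z,y)$ with $y\in\mathbb F_2^A$, and expand
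$$q(z,y)=\sum_{R\subseteq A,\ |R|\le d}q_R(z)\prod_{i\in R}y_i .$$
The tuple $L=(q_R)_{R\ne\emptyset}$ has at most $k(t+1)^d$ coordinates, each of degree at most $d-1$. Let $a=(u_i)_{i\in A}$ and $u'=(u_1,\dots,u_{M-t})$. Then $\Lambda$ is exactly the data $(a,(u',L)|_r)$.

Let $\mu(a,h,\ell)$ be the conditional law of $c_{[d]}$ given the value of $a$ and the event $(u',L)|_d=(h,\ell)$. If the conditioning has probability zero, take the point mass at 0. Symmetry and Fact 2.2 give
$$\mu(a,h\gamma,\ell\gamma)=\mu(a,h,\ell)\qquad\text{for }\gamma\in\mathrm{GL}_d(\mathbb F_2). \tag{4.2}$$
For a value $\Lambda=(a,w,\ell)$ and an injective $\iota\in\mathrm{Hom}(d,\mathbb F_2^r)$, put $\mu_\iota(\Lambda)=\mu(a,w\iota,\ell\iota)$. For $\iota=(e_i)_{i\in S}$ this agrees with $\mu_S(\Lambda)$, by symmetry.

Take
$$\iota_1=(e_1,e_3,\dots,e_{d+1}),\quad \iota_2=(e_2,e_3,\dots,e_{d+1}),\quad \iota_3=(e_1+e_2,e_3,\dots,e_{d+1}).$$
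Then $\partial q(\iota_3)=\partial q(\iota_1)+\partial q(\iota_2)$. By (4.1), the law of $\partial q(\iota_3)$ given $\Lambda$ is on average within $\eta$ of $\mu_{\iota_1}(\Lambda)*\mu_{\iota_2}(\Lambda)$.

By symmetry, (4.1) also holds in the basis $e_1+e_2,e_2,\dots,e_r$. This change of basis does not alter the information in $\Lambda$. So the same conditional law is on average within $\eta$ of $\mu_{\iota_3}(\Lambda)$. Hence
$$\mathbf E\,\Delta\big(\mu_{\iota_3}(\Lambda),\ \mu_{\iota_1}(\Lambda)*\mu_{\iota_2}(\Lambda)\big)\le2\eta. \tag{4.3}$$

*Step 3: making the derivatives global.* Given $a$, the pair $(u',L)$ is a local polynomial of dimension $M-t$ and degree at most $d-1$. Since $t\le\mathrm{poly}(k,r,1/\epsilon)$, the inductive hypothesis shows that it is $(r,\eta)$-global. We obtain a random tuple $L^*$ on $V$, jointly distributed with $a$, such that
$$\Lambda\approx_\eta\Lambda^*:=(a,w,L^*w), \tag{4.4}$$
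where $w$ is uniform and independent of $(a,L^*)$.

For each value of $(a,L^*)$, define $\mu^*(h)=\mu(a,h,L^*h)$ for $h\in V^d$. This family is $\mathrm{GL}_d$-invariant by (4.2), and $\mu_\iota(\Lambda^*)=\mu^*(w\iota)$. By (4.3) and (4.4), its error $\delta$ in the sense of Theorem 3.3 has expectation at most $3\eta$. That theorem gives a subgroup $H$ and an alternating form $T_0$, both depending on $(a,L^*)$, with
$$\mathbf E\,\Delta\big(\mu^*(h),U_{T_0(h)+H}\big)=O(\eta). \tag{4.5}$$

*Step 4: the global form.* Let $T=T_0+T_1$, where $T_1$ is a uniformly random $H$-valued alternating form on $V$. Write $w_S=(w_i)_{i\in S}$. If $w$ is injective, Fact 2.2 shows that the values $T(w_S)$ are conditionally independent and uniform on the cosets $T_0(w_S)+H$.

The form $\partial q|_r$ is specified by $(c_S)_S$. We pass from $(u,\partial q)|_r$ to $(w,Tw)$ in four moves.

1. Replace $(c_S)_S$ by independent samples from the $\mu_S(\Lambda)$, using (4.1).
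2. Replace $\Lambda$ by $\Lambda^*$, using (4.4).
3. Replace each $\mu^*(w_S)$ by $U_{T_0(w_S)+H}$, using (4.5).
4. Replace these samples by the values $T(w_S)$.

The total error is at most $2\eta+O(r^d\eta)+2^{r-n}\le\epsilon$. □

### 4.2. Completing the induction

*Proof of Proposition 4.2.* Let $r\ge\max(j,d+1)$ be a polynomially bounded dimension that suffices in degree $d-1$ for the parameters $k,j,\epsilon/2$. Apply Lemma 4.3 with error $\epsilon/2$. For each value of $T$, fix $P\in\mathrm{Pol}(V)$ with $\partial P=T$.

Draw an independent uniform $w\in\mathrm{Hom}(r,V)$. Draw $q'$ from the conditional law of $q|_r$ given $(u,\partial q)|_r=(w,Tw)$. If this event has probability zero, put $q'=Pw$. By Lemma 4.3,
$$(w,q')\approx_{\epsilon/2}(u,q)|_r .$$

The construction commutes with changes of basis in $\mathbb F_2^r$. So, given $T$, the pair $(w,q'+Pw)$ is an $r$-dimensional local polynomial. Its top form is zero, so it has degree bounds $\min(d_i,d-1)$. By induction it is $(j,\epsilon/2)$-global, with a random witness $Q'$ depending on $T$.

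Adding $Pw$ back and averaging over $T$ shows that $Q=P+Q'$ witnesses that $(u,q)$ is $(j,\epsilon)$-global. All dimensions used are polynomially bounded. □

### 4.3. Amplifying the error bound

We now use Proposition 4.2 only with constant error. The gain comes from Lemma 2.3, by which one subspace determines an average to exponentially high accuracy.

*Proof of Theorem 4.1.* Fix a test $\phi:\mathrm{Hom}(j,V)\times\mathrm{Pol}(\mathbb F_2^j)\to[0,1]$. For any $m$, $v\in\mathrm{Hom}(m,V)$ and $p\in\mathrm{Pol}(\mathbb F_2^m)$, put
$$\mathrm{val}(v,p)=\mathop{\mathbf E}_{\kappa\in\mathrm{Hom}(j,\mathbb F_2^m)}\phi(v\kappa,p\kappa),\qquad \mathrm{val}(v)=\max_p\mathrm{val}(v,p).$$
Also put $\mathrm{opt}=\max_{Q\in\mathrm{Pol}(V)}\mathbf E_w\phi(w,Qw)$.

Let $K=\lceil\log(1/\epsilon)\rceil$ and $J=2j+2K+7$. Choose $m=\mathrm{poly}(k,J)$, with $m\ge J+K+7$, large enough for Proposition 4.2 with parameters $(J,1/100)$. We claim that
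$$\Pr_{v\in\mathrm{Hom}(m,V)}[\mathrm{val}(v)>\mathrm{opt}+2\epsilon]\le1/20. \tag{4.6}$$

Given $v$, choose $p$ uniformly among the maximizers. Then $(v,p)$ is a local polynomial. For uniform $\iota\in\mathrm{Hom}(J,\mathbb F_2^m)$, Proposition 4.2 and (2.1) give $(v\iota,p\iota)\approx_{1/50}(w,Qw)$ for some random $Q$. By Lemma 2.3 and Chebyshev's inequality, each of
$$\mathrm{val}(v\iota,p\iota)\ge\mathrm{val}(v)-\epsilon,\qquad \mathrm{val}(w,Qw)\le\mathrm{opt}+\epsilon$$
fails with probability at most $2^{2j-J}/\epsilon^2\le1/128$. This proves (4.6).

Now let $M\ge Km+2$. Choose independent uniform $\iota_1,\dots,\iota_K\in\mathrm{Hom}(m,\mathbb F_2^M)$. Their $Km$ columns are linearly independent with probability at least $3/4$.

Suppose $u\in\mathrm{Hom}(M,V)$ has $\mathrm{val}(u)>\mathrm{opt}+3\epsilon$, and restrict a maximizer along each $\iota_i$. By Lemma 2.3, all the $\mathrm{val}(u\iota_i)$ exceed $\mathrm{opt}+2\epsilon$, except with probability $K2^{2j-m}/\epsilon^2\le1/4$. So with probability at least $1/2$ this happens and the columns are independent.

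On the other hand, for fixed independent columns and uniform $u$, the maps $u\iota_i$ are independent and uniform. By (4.6),
$$\Pr_u[\mathrm{val}(u)>\mathrm{opt}+3\epsilon]\le2\cdot20^{-K}\le\epsilon .$$
Together with (2.1), this shows that every $M$-dimensional local polynomial satisfies
$$\mathbf E\,\phi\big((u,q)|_j\big)\le\max_Q\mathbf E_w\phi(w,Qw)+5\epsilon .$$

This holds for every $\phi$. By the minimax theorem, there is a single distribution on $Q$ for which $\mathbf E\phi((u,q)|_j)-\mathbf E\phi(w,Qw)\le5\epsilon$ for all $\phi$. The total variation distance is then at most $5\epsilon$. Rescaling $\epsilon$ finishes the proof. □

## 5. Random restrictions and first-order conditions

Our first consequence is that a random restriction creates essentially no new relations between a function and polynomials.

**Theorem 5.1. [Restriction Theorem.]** *Let $f:V\to\{-1,1\}$ be arbitrary, and let $n\ge m\ge\mathrm{poly}(k,j,\log(1/\epsilon))$. With probability at least $1-\epsilon$ over $u\in\mathrm{Hom}(m,V)$, the following holds. For every $k$-tuple $q$ on $\mathbb F_2^m$ there is a $k$-tuple $Q$ on $V$ with*
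$$\Delta\big(\sigma_j(fu,q),\sigma_j(f,Q)\big)\le\epsilon .$$

*Proof.* Call $q$ *bad* for $u$ if no such $Q$ exists. Given $u$, choose a uniformly random bad $q$, or $q=0$ if there is none. Then $(u,q)$ is a local polynomial.

Let $J$ be a dimension sufficient for Corollary 2.4 with error $\epsilon/4$, and let $\iota\in\mathrm{Hom}(J,\mathbb F_2^m)$ be uniform. By Theorem 4.1 and (2.1), we can couple $(u,q,\iota)$ with an independent pair $(w,Q)$ so that $(u\iota,q\iota)=(w,Qw)$ except with probability $\epsilon/4$.

Apply Corollary 2.4 on both sides. Except with total probability $3\epsilon/4$, both $\sigma_j(fu,q)$ and $\sigma_j(f,Q)$ are within $\epsilon/4$ of
$$\sigma_j(fu\iota,q\iota)=\sigma_j(fw,Qw).$$
In that event $q$ is not bad, so $u$ has no bad tuple. □

Next we show that tuples with similar statistics have similar extensions.

**Lemma 5.2.** *Let $P,P'$ be tuples with at most $k$ coordinates, on spaces $V,V'$ of dimension at least $M\ge\mathrm{poly}(k,j,\log(1/\epsilon))$. Suppose $\Delta(\sigma_M(P),\sigma_M(P'))\le1/2$. For every tuple $R$ on $V$ with at most $k$ coordinates, possibly none, there is a tuple $R'$ on $V'$ with*
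$$\Delta\big(\sigma_j(P,R),\sigma_j(P',R')\big)\le\epsilon ,$$
*where $(P,R)$ and $(P',R')$ denote the concatenated tuples.*

*Proof.* Let $u\in\mathrm{Hom}(M,V)$ and $u'\in\mathrm{Hom}(M,V')$ be uniform. Given $u'$, draw $q$ from the law of $Ru$ conditioned on $Pu=P'u'$, and put $q=0$ if this is impossible. Then $(u',q)$ is a local polynomial on $V'$, and $(P'u',q)\approx_{1/2}(Pu,Ru)$.

Let $J$ be sufficient for Corollary 2.4 with $2k$ coordinates and error $\epsilon/5$. Theorem 4.1 gives a random $R'$ such that
$$(P'w',R'w')\approx_{0.6}(Pw,Rw)$$
for uniform $w\in\mathrm{Hom}(J,V)$ and $w'\in\mathrm{Hom}(J,V')$.

Couple the two sides. With probability at least $0.4-2\epsilon/5>0$, they are equal and their common statistic $\sigma_j$ is within $\epsilon/5$ of both $\sigma_j(P,R)$ and $\sigma_j(P',R')$. Any value of $R'$ for which this occurs will do. □

The lemma supplies the moves for a back-and-forth argument in the style of Ehrenfeucht and Fraïssé.

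**Theorem 5.3.** *For each $b$ there is $j_b=\mathrm{poly}(k)$ with the following property. If $P,P'$ are tuples on spaces of dimension at least $j_b$, and $\Delta(\sigma_{j_b}(P),\sigma_{j_b}(P'))\le1/2$, then $P$ and $P'$ satisfy the same conditions of size $k$ with $b$ blocks.*

*Proof.* We use induction on $b$. Put $D=dk(k+1)^d$. For $w\in\mathrm{Hom}(k,V)$, each coefficient of $Pw$ is a sum of values $P(wz)$, and so has degree at most $d$ in $w$. The indicator that $Pw$ equals a given pattern therefore has degree at most $D$. By Fact 2.1, every element of $\mathrm{Pat}_k(P)$ has probability at least $2^{-D}$ under $\sigma_k(P)$. The same holds for $P'$.

For a suitable $j_0=\mathrm{poly}(k)$, Lemma 5.2 with $R$ empty gives $\Delta(\sigma_k(P),\sigma_k(P'))\le2^{-D-1}$. So the two pattern sets are equal, which settles $b=0$.

For $b\ge1$, take $j_b\ge j_{b-1}$ sufficient for Lemma 5.2 with $j=j_{b-1}$ and $\epsilon=1/2$. Suppose $P$ satisfies $\exists R\,\psi(P,R)$, where $\psi$ has $b-1$ blocks. Apply the lemma to a witness $R$. By induction, the resulting $R'$ satisfies $\psi(P',R')$. The roles of $P$ and $P'$ can be exchanged. Conditions beginning with $\forall$ are handled by negation. □

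Combining Theorem 5.3 with Corollary 2.4 gives the precise form of Theorem 1.6.

**Corollary 5.4.** *Let $n\ge m\ge\mathrm{poly}(k,\log(1/\epsilon))$, and let $P$ be a tuple on $\mathbb F_2^n$. With probability at least $1-\epsilon$ over $u\in\mathrm{Hom}(m,V)$, the tuples $P$ and $Pu$ agree on all conditions of size $k$ with $b$ blocks.*

## 6. Testing definable classes

Fix a definable class $\mathcal C$ with parameters $k,b,N$.

> **Algorithm Estimate-Distance**
>
> **Inputs:** $\epsilon$, and oracle access to $f:\mathbb F_2^n\to\{-1,1\}$.
>
> **Parameters:** $\eta=\epsilon/10$; $j=j_b$ from Theorem 5.3; $m=\mathrm{poly}(k,\log(1/\epsilon))$, at least $j$ and sufficient for Corollary 2.4 and Theorem 5.1 with error $\eta$; $\ell=O(\log N+k(m+1)^d)/\epsilon^2$.
>
> 1. Choose a uniform $u\in\mathrm{Hom}(m,V)$. (If $n<m$, set $m=n$ and let $u$ be the identity.)
> 2. Choose independent uniform $z_1,\dots,z_\ell\in\mathbb F_2^m$, and query each $f(uz_i)$.
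> 3. Output the minimum, over $F\in\mathcal C_m$, of the fraction of $i$ with $F(z_i)\ne f(uz_i)$. (Output 1 if $\mathcal C_m$ is empty.)

**Theorem 6.1.** *Algorithm* **Estimate-Distance** *makes $O(\log N+\mathrm{poly}(k,\log(1/\epsilon)))/\epsilon^2$ nonadaptive queries. With probability at least $2/3$, its output is within $\epsilon$ of $\mathrm{dist}(f,\mathcal C_n)$.*

This is Theorem 1.5. Theorem 1.4 follows from the descriptions of sparsity and dimensionality in Section 1.1.

The analysis has a completeness part and a soundness part. In both we assume $n\ge m$. Both use the fact that $\mathrm{dist}(f,g\circ P)$ is the probability of an event under $\sigma_j(f,P)$, namely $f(w_1)\ne g((Pw)(e_1))$.

**Lemma 6.2.** *With probability at least $1-\eta$, $\ \mathrm{dist}(fu,\mathcal C_m)\le\mathrm{dist}(f,\mathcal C_n)+\eta$.*

*Proof.* We may assume $\mathcal C_n$ is nonempty. Let $g\circ P$ be a closest member, with associated condition $\psi$. By Corollary 2.4, with probability at least $1-\eta$ the statistics $\sigma_j(fu,Pu)$ and $\sigma_j(f,P)$ are within $\eta$. Then $Pu$ satisfies $\psi$ by Theorem 5.3. So $g\circ Pu$ belongs to $\mathcal C_m$, and it is within the stated distance of $fu$. □

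**Lemma 6.3.** *With probability at least $1-\eta$, $\ \mathrm{dist}(f,\mathcal C_n)\le\mathrm{dist}(fu,\mathcal C_m)+\eta$.*

*Proof.* Suppose $u$ satisfies the conclusion of Theorem 5.1. We may assume $\mathcal C_m$ is nonempty. Let $g\circ q$ be a member closest to $fu$, with condition $\psi$. There is a $Q$ for which $\sigma_j(f,Q)$ is within $\eta$ of $\sigma_j(fu,q)$. By Theorem 5.3, $Q$ satisfies $\psi$. So $g\circ Q$ belongs to $\mathcal C_n$, and it is within the stated distance of $f$. □

*Proof of Theorem 6.1.* We have $|\mathcal C_m|\le N2^{k(m+1)^d}$. By Hoeffding's inequality and a union bound, the output is within $\epsilon/2$ of $\mathrm{dist}(fu,\mathcal C_m)$ with probability at least $9/10$. This suffices when $u$ is the identity. Otherwise, apply Lemmas 6.2 and 6.3. □

Definability can be replaced by the existence of any tester.

**Theorem 6.4.** *Let $\mathcal C$ be a nonempty class of functions on $\mathbb F_2^n$ that is closed under invertible linear substitutions. Suppose its members have the form $g\circ P$, with $P$ a $k$-tuple and $g$ from a list of size $N$. If $\mathcal C$ has an adaptive $\epsilon$-tester with $t$ queries, then $\mathrm{dist}(f,\mathcal C)$ can be estimated to within $2\epsilon$, with probability at least $2/3$, using*
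$$O\big(\log N+\mathrm{poly}(k,t,\log(1/\epsilon))\big)/\epsilon^2$$
*nonadaptive queries.*

*Proof.* Use the parameters of the algorithm with $j=t$ and $m\ge t+7$. If $n<m$, estimate the distance to every member of $\mathcal C$ by sampling. So assume $n\ge m$.

Given a function $F$, run the tester on $F\gamma$ for a uniform invertible $\gamma$. It remains a correct tester. We can reveal $\gamma$ as the queries arrive: the $i$th query that is linearly independent of its predecessors is sent to $w_i$, where $w\in\mathrm{Hom}(t,V)$ is a uniform injection. Thus the run can be simulated from $Fw$ alone.

Let $\alpha(Fw)$ be the acceptance probability of this simulation. For $F$ on any space, put $\mathrm{acc}(F)=\mathbf E_w\alpha(Fw)$, with $w$ now an unrestricted uniform linear map. On $V$ we have $\mathrm{acc}(F)\ge0.65$ for $F\in\mathcal C$, and $\mathrm{acc}(F)\le0.35$ for $F$ at distance at least $\epsilon$ from $\mathcal C$.

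Run **Estimate-Distance** with $\mathcal C_m=\{g\circ q:\mathrm{acc}(g\circ q)\ge1/2\}$, where $g$ ranges over the list. The quantity $\mathrm{acc}(g\circ P)$ is the mean of a $[0,1]$-valued function under $\sigma_t(P)$, and $\eta\le0.05$. So the proof of Lemma 6.2 goes through. The proof of Lemma 6.3 produces $g\circ Q$ with $\mathrm{acc}(g\circ Q)\ge0.45$, and this function is within $\epsilon$ of $\mathcal C$. The total error is at most $\epsilon+\eta+\epsilon/2\le2\epsilon$. □

## 7. Lower bounds

The first part below uses the argument of [GOS+11, Section 7]. The other two use standard arguments.

**Proposition 7.1.** *The following hold for adaptive algorithms and all sufficiently large $n$.*

1. *For every $d\ge1$, $\frac14$-testing $k$-dimensionality of order $d$ takes $\Omega(2^{k/2})$ queries, and $\frac14$-testing $s$-sparsity of order $d$ takes $\Omega(\sqrt s)$ queries.*
2. *Estimating the distance to a nonempty definable class to within $\epsilon\le1/20$ takes $\Omega(1/\epsilon^2)$ queries.*
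3. *For every $r$ there is a linear-invariant class of functions $(-1)^P$, with $P$ quadratic, that takes $\Omega(r)$ queries to $\frac14$-test.*

*Proof.* It suffices to consider decision trees making $t$ distinct queries.

(1) Let $g$ be a uniform Boolean function on $\mathbb F_2^k$, and let $A:V\to\mathbb F_2^k$ be a uniform linear map. Then $gA$ is $k$-dimensional and $2^k$-sparse of every order. The queries on a fixed path have distinct images under $A$, except with probability $t^22^{-k}$. So each leaf has probability at least $(1-t^22^{-k})2^{-t}$. The leaf distribution is therefore within $t^22^{-k}$ of the one produced by a uniformly random function. Both classes have size $2^{o(2^n)}$, so a random function is $\frac14$-far from them with probability $1-o(1)$. For sparsity, take $k=\lfloor\log s\rfloor$.

(2) Flip each value of a fixed member independently, at rate $1/4$ or $1/4+3\epsilon$. By Hoeffding's inequality and a union bound, the distance to the class is within $o(1)$ of the rate, with probability $1-o(1)$. Distinguishing the two rates takes $\Omega(1/\epsilon^2)$ samples.

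(3) Take the functions $(-1)^{PA}$, with $A:V\to\mathbb F_2^r$ linear and $\deg P\le2$. Choose $A$ and $P$ uniformly. On the span of the queries along a fixed path, $A$ is injective except with probability $2^{t-r}$. In that case $PA$ is a uniform quadratic on the span. So the leaf distribution is within $2^{t-r}$ of the one produced by a uniform quadratic on $V$. By counting, the latter lies outside the class with probability $1-o(1)$. It is then $\frac14$-far from the class by Fact 2.1. □

## 8. Applications to agreement testing and decision problems

### 8.1. A subspace agreement test

Let one table assign a tuple $q_U$ to each $M$-dimensional subspace, and another assign a tuple $p_W$ to each $j$-dimensional subspace. The test picks random $W\le U$ and checks that $q_U|_W=p_W$. Related tests are analyzed over large fields in [RS97], and for linear functions over $\mathbb F_2$ in the work culminating in [KMS23]. With a polynomial gap between the two dimensions, we obtain essentially lossless decoding in every fixed degree.

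**Theorem 8.1.** *Let $M\ge\mathrm{poly}(k,j,\log(1/\epsilon))$ and $n\ge M+\log(1/\epsilon)$. If the test accepts with probability $\alpha$, then some tuple $Q$ on $\mathbb F_2^n$ satisfies*
$$\Pr_W[Q|_W=p_W]\ge\alpha-2\epsilon .$$

*Proof.* Define a local polynomial by $q=q_{\mathrm{im}\,u}\circ u$ when $u$ is injective, and $q=0$ otherwise. For a pair $(w,p)$, consider the event that $w$ is injective and $p=p_{\mathrm{im}\,w}\circ w$. It has probability at least $\alpha-\epsilon$ under $(u,q)|_j$. By Theorem 4.1, it has probability at least $\alpha-2\epsilon$ under $(w,Qw)$ for some random $Q$. Fix the best value of $Q$. □

### 8.2. Deciding first-order conditions

**Theorem 8.2.** *Fix $d$ and $b$.*

1. *A condition of size $k$ with $b$ blocks and no free polynomials has the same truth value on $\mathbb F_2^n$ for all $n\ge\mathrm{poly}(k)$.*
2. *A tuple $P$, given by its coefficients, can be compressed in randomized time polynomial in $n$ and $k$ to a string of $\mathrm{poly}(k)$ bits. With probability at least $2/3$, this string determines the truth at $P$ of every condition of size $k$ with $b$ blocks. Each such condition can then be decided in time $2^{\mathrm{poly}(k)}$, given a membership oracle for its collection $\mathcal I$.*

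*Proof.* Part 1 is Theorem 5.3 for the empty tuple. For part 2, output the coefficients of $Pu$ for a uniform $u\in\mathrm{Hom}(m,V)$ with $m=\mathrm{poly}(k)$, and apply Corollary 5.4. If $n<m$, output $P$ itself. On $\mathbb F_2^m$ the quantifiers range over at most $2^{k(m+1)^d}$ assignments in total. Each pattern set is computed by enumerating $2^{km}$ linear maps. □
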